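\documentclass[11pt,twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{rmk}{Remark}

\newcommand{\avg}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\SNR}{\mathsf{SNR}}

\title{A Short Proof for Learning Mixtures of\\ Sparse Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{mixture of sparse linear regressions}, each linear query is answered, with noise, by a random one of $L$ unknown vectors in $\R^n$. Krishnamurthy, Mazumdar, McGregor and Pal (2019) considered a constant number of unit vectors with entries in $\epsilon\Z$ and Gaussian noise of variance $\sigma^2$. They proved that $O(k\log^3 n\,\exp((\sigma/\epsilon)^{2/3}))$ queries at signal-to-noise ratio $O(1/\sigma^2)$ recover every vector up to a constant times its $k$-sparse approximation error. We give a short proof of this theorem. To remove the noise, we test whether a grid point is a mean of the mixture by evaluating one fixed polynomial at $L$ bounded sample averages. To match responses across queries, we query $L+1$ points on a line and apply the pigeonhole principle. The proof treats all $L$ at once, and it replaces the factor $\exp((\sigma/\epsilon)^{2/3})$ by the polynomial $(1+\sigma/\epsilon)^{4L}$.
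\end{abstract}

\section{Introduction}

A mixture of linear regressions describes data that come from several linear models, with no record of which model produced which observation~\cite{deveaux}. In the version introduced by Yin et al.~\cite{yin}, the models are sparse and the learner chooses the feature vectors. With a single model this is compressed sensing. With several, the learner must also separate the noisy responses to each query and decide which responses to different queries belong together. The main theorem of Krishnamurthy, Mazumdar, McGregor and Pal~\cite{kmmp} shows that both tasks can be done for any constant number of models. This paper gives a simpler proof of that theorem.

\paragraph{Formal Problem Statement.}
We use the model of~\cite{kmmp}. Let $\calB=\{\beta^1,\dots,\beta^L\}\subset\epsilon\Z^n$ consist of $L$ distinct unknown vectors, which need not be sparse. On a query $\xv\in\R^n$, an oracle returns
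\[
\langle \xv,\beta\rangle+\eta ,
\]
where $\beta$ is uniform on $\calB$, $\eta\sim\calN(0,\sigma^2)$, and all these draws are independent. The learner knows $L$, $\epsilon$, $\sigma$ and a sparsity level $k$. It must output, in some order, vectors $\hat\beta^1,\dots,\hat\beta^L$ with the \emph{$\ell_1/\ell_1$ guarantee}
\begin{equation}\label{eq:guarantee}
\|\beta^\ell-\hat\beta^\ell\|_1\le c\,\|\beta^\ell-(\beta^\ell)^*\|_1\qquad\text{for }\ell=1,\dots,L .
\end{equation}
Here $c$ is an absolute constant, and $\beta^*$ keeps the $k$ entries of $\beta$ of largest magnitude and is zero elsewhere. If the $i$th query has distribution $Q_i$, the strength of the queries is measured by
\begin{equation}\label{eq:snr}
\SNR=\max_i\min_\ell\ \frac{\avg_{\xv\sim Q_i}\langle \xv,\beta^\ell\rangle^2}{\sigma^2}.
\end{equation}
As in~\cite{kmmp}, $L$ is an arbitrary constant and the vectors have unit Euclidean norm. The normalization is used only to state the bound on $\SNR$.

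\paragraph{Related Work.}
The closest work is~\cite{kmmp}, whose proof has three steps: denoising, alignment and sparse recovery. Its denoising step (see also~\cite{kmmp2}) separates Gaussian mixtures in total variation through a complex-analytic theorem of Borwein and Erd\'elyi. It then analyzes a minimum distance estimator, using a VC bound that comes from counting the zeros of sums of Gaussians. Its alignment step for $L>2$ uses random triplets of queries, each of which works with constant probability. Some rows of the sensing matrix are therefore lost, and the proof must count the surviving rows and establish restricted isometry for every large subset of rows. Later, Mazumdar and Pal~\cite{mp} removed the grid assumption and obtained polynomial dependence on the noise for $L=2$. Gandikota, Mazumdar and Pal~\cite{gmp} studied support recovery for general $L$.

For a fixed number of components, Gaussian mixtures are known to be learnable at polynomial rates~\cite{mv,wy}. In particular, Wu and Yang~\cite{wy} handle unbounded means by clustering the samples and running their denoised method of moments on each cluster. Newton's identities are a standard tool for mixtures with equal weights; Aryan~\cite{aryan} applies them to ordinary moments, with bounds that depend on the spread of the means. Kernel estimates were used to learn mixtures by Belkin and Sinha~\cite{bs}, and bounded Gaussian weights were used to control moment estimates by Cao, Qi and Wang~\cite{cqw}. Our proof does not invoke any of these results.

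\paragraph{Our Results and Techniques.}
We prove Theorem~3 of~\cite{kmmp} in full, with a polynomial dependence on $\sigma/\epsilon$. From that paper we keep the three-step plan, the use of linear combinations of queries as checks, and the idea of labeling the unknown vectors by their inner products with a random reference vector. We replace the arguments for the first two steps.

{\em Denoising:} Center a Gaussian bump of height one at a grid point $a$, and let $u_1,\dots,u_L$ be its values at the $L$ unknown means. The product $\prod_\ell(1-u_\ell)$ is zero if $a$ is a mean, and is bounded away from zero otherwise. It is a polynomial in the power sums $\sum_\ell u_\ell^j$. Since a power of a Gaussian bump is again a Gaussian bump, each power sum is the expectation of a bounded function of one sample. We can thus test $a$ directly, however far apart the means are, without clustering samples or comparing candidate mixtures.

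{\em Alignment:} Along a line of queries $\rv+q\vv$, the noiseless responses form $L$ affine functions of $q$. An affine function that meets one of them at each of $L+1$ points meets some one of them twice, and so equals it. This is the classical argument, going back to R\'enyi~\cite{renyi} and Heppes~\cite{heppes}, that $L+1$ projections determine $L$ points in the plane. It works for every $\vv$. No row of the sensing matrix is lost, so ordinary compressed sensing finishes the proof.

Apart from Newton's identities, we quote two standard results: noiseless compressed sensing for one vector, which~\cite{kmmp} also uses, and the Dvoretzky--Kiefer--Wolfowitz inequality.

\paragraph{Organization and Notation.}
Section~\ref{sec:main} gives the theorems, the two lemmas and the algorithm. Appendix~\ref{app:gmm} proves the denoising lemma and Appendix~\ref{app:main} proves the theorems. We assume $n\ge2$ and $1\le k\le n$, and write $[n]=\{1,\dots,n\}$. Constants hidden by $O(\cdot)$ depend only on $L$. The set of noiseless responses to a query $\xv$ is
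\[
S(\xv)=\{\langle \xv,\beta\rangle:\beta\in\calB\}.
\]

\section{Sparse Approximation from Noisy Samples}\label{sec:main}

Our goal is the following theorem.

\begin{thm}[{\cite[Theorem 3]{kmmp}}]\label{thm:main}
With $O\big(k\log^3 n\,\exp((\sigma/\epsilon)^{2/3})\big)$ queries and $\SNR=O(1/\sigma^2)$, one can find estimates of all $L$ vectors that satisfy~\eqref{eq:guarantee} with probability at least $1-2/n$.
\end{thm}

We obtain it from a stronger statement.

\begin{thm}\label{thm:poly}
Algorithm~\ref{alg:main} makes $O\big(k\log^3 n\,(1+\sigma/\epsilon)^{4L}\big)$ non-adaptive queries. Their entries are integers of magnitude at most $L^2+L$, and $\SNR\le (L^2+L)^2/\sigma^2$. Its output satisfies~\eqref{eq:guarantee} with probability at least $1-2/n$.
\end{thm}

We first recall the noiseless case with one vector. It combines the restricted isometry property of random sign matrices~\cite[Section~5]{bddw} with the recovery theorem for basis pursuit~\cite{candes}.

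\begin{fact}[Compressed sensing]\label{fact:cs}
There are absolute constants $c_0,c>0$ such that, for $m=\lceil c_0k\log n\rceil$, a uniformly random $A\in\{\pm1\}^{m\times n}$ has the following property with probability at least $1-1/n$. For every $\beta\in\R^n$, any minimizer $\hat\beta$ of $\|\zv\|_1$ subject to $A\zv=A\beta$ satisfies $\|\beta-\hat\beta\|_1\le c\|\beta-\beta^*\|_1$.
\end{fact}

It is therefore enough to compute the $L$ vectors $A\beta^1,\dots,A\beta^L$ exactly, in any order.

\paragraph{The Denoising Step.}
Repeat a query $\xv\in\Z^n$ and divide the responses by $\epsilon$. The results are samples from a uniform mixture of Gaussians with integer means $\langle\xv,\beta^\ell\rangle/\epsilon$ and standard deviation $\tau=\sigma/\epsilon$. The next lemma, proved in Appendix~\ref{app:gmm}, thus recovers $S(\xv)$.

\begin{lem}[Finding the means]\label{lem:gmm}
Let $\calM=\frac1L\sum_{\ell=1}^L\calN(\mu_\ell,\tau^2)$, where $L$ and $\tau$ are known and $\mu_1,\dots,\mu_L$ are arbitrary integers, not necessarily distinct. For $0<\delta<1$, the set $\{\mu_1,\dots,\mu_L\}$ can be computed with probability at least $1-\delta$ from
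\[
T=O\big((1+\tau)^{4L}\log(2/\delta)\big)
\]
independent samples of $\calM$.
\end{lem}

\paragraph{The Alignment Step.}
The sets $S(\xv)$ do not say which vector produced which value. The next lemma tells us when two values come from the same vector.

\begin{lem}[Matching responses; cf.~\cite{renyi,heppes}]\label{lem:align}
Let $\rv,\vv\in\R^n$ and $a,b\in\R$. Then $(a,b)=(\langle\rv,\beta\rangle,\langle\vv,\beta\rangle)$ for some $\beta\in\calB$ if and only if
\[
a+qb\in S(\rv+q\vv)\qquad\text{for all }q\in\{0,1,\dots,L\}.
\]
\end{lem}

\begin{proof}
The condition is necessary by linearity. If it holds, then for each $q$ some $\beta\in\calB$ satisfies
\[
\big(a-\langle\rv,\beta\rangle\big)+q\big(b-\langle\vv,\beta\rangle\big)=0 .
\]
There are $L+1$ values of $q$ and only $L$ vectors, so one $\beta$ serves two values of $q$. For this $\beta$ both brackets vanish.
\end{proof}

If $|S(\rv)|=L$, each $a\in S(\rv)$ comes from exactly one $\beta\in\calB$, and Lemma~\ref{lem:align} identifies $\langle\vv,\beta\rangle$ for that $\beta$. Algorithm~\ref{alg:main} does this for every row $\vv$ of $A$. It tries several reference vectors $\rv$, so that all queries can be fixed in advance.

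\begin{algorithm}[ht]
\caption{\texttt{Recovery along Lines}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $L,n,k,\epsilon,\sigma$.
\STATE Set $m=\lceil c_0k\log n\rceil$, $H=\lceil\log_2 n\rceil$ and $N=mH(L+1)$. Take $T$ from Lemma~\ref{lem:gmm} with $\tau=\sigma/\epsilon$ and $\delta=1/(2nN)$.
\STATE Draw $\vv_1,\dots,\vv_m\in\{\pm1\}^n$ and $\rv_1,\dots,\rv_H\in\{-L^2,\dots,L^2\}^n$ uniformly and independently. Let $A$ have rows $\vv_1,\dots,\vv_m$.
\FOR{$i\in[m]$, $h\in[H]$ and $q\in\{0,\dots,L\}$}
\STATE Query $\rv_h+q\vv_i$ a total of $T$ times. Compute an estimate $S_{i,h,q}$ of $S(\rv_h+q\vv_i)$ by Lemma~\ref{lem:gmm}.
\ENDFOR
\STATE Choose $h$ with $|S_{1,h,0}|=L$.
\FOR{$a\in S_{1,h,0}$}
\STATE For each $i\in[m]$, choose $y_i$ with $a+qy_i\in S_{i,h,q}$ for all $q\in\{0,\dots,L\}$.
\STATE Output a minimizer of $\|\zv\|_1$ subject to $A\zv=\yv$, where $\yv=(y_1,\dots,y_m)$.
\ENDFOR
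\end{algorithmic}
\end{algorithm}

To find $y_i$ it suffices to try the elements of $S_{i,h,1}-a$. If a required choice does not exist, the algorithm stops and reports failure.

\begin{rmk}[Running time and dependence on $L$]
For constant $L$, the algorithm solves $L$ linear programs and otherwise uses $\mathrm{poly}(n,1+\sigma/\epsilon)$ elementary operations on real numbers. The constant hidden in Lemma~\ref{lem:gmm} grows faster than exponentially in $L$. This does not affect Theorem~\ref{thm:main}, where $L$ is fixed, but the mixture learning bound of~\cite{kmmp,kmmp2} is polynomial in $L$ and can be better when $L$ grows.
\end{rmk}

\appendix

\section{Proof of Lemma~\ref{lem:gmm}}\label{app:gmm}

We use the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant.

\begin{fact}[\cite{dkw,massart}]\label{fact:dkw}
Let $G_T$ be the empirical distribution function of $T$ independent real samples with distribution function $G$. For every $\Delta>0$, we have $\Pr(\sup_y|G_T(y)-G(y)|>\Delta)\le 2e^{-2T\Delta^2}$.
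\end{fact}

\noindent\textbf{A product that detects the means.}
Put $s=2L(1+\tau^2)$ and $\gamma=(4s)^{-L}$. For $a\in\Z$ and $\ell,j\in[L]$, define
\[
u_\ell(a)=e^{-(\mu_\ell-a)^2/(2s)},\qquad p_j(a)=\sum_{\ell=1}^L u_\ell(a)^j,\qquad p(a)=(p_1(a),\dots,p_L(a)).
\]
Newton's identities express the elementary symmetric polynomials in $L$ variables through the first $L$ power sums. They give a polynomial $F$, depending only on $L$, such that
\[
F(p(a))=\prod_{\ell=1}^L\big(1-u_\ell(a)\big).
\]
(For $L=2$ it is $F=1-p_1+(p_1^2-p_2)/2$.) If $a$ is a mean, one factor is zero. Otherwise $|\mu_\ell-a|\ge1$ for every $\ell$, and every factor is at least $1-e^{-1/(2s)}\ge1/(4s)$. Hence
\begin{equation}\label{eq:gap}
F(p(a))=0\ \text{ if }a\in\{\mu_1,\dots,\mu_L\},\qquad F(p(a))\ge\gamma\ \text{ for every other }a\in\Z .
\end{equation}

\noindent\textbf{The power sums as expectations.}
Variances add when Gaussians are convolved, so for $Z\sim\calN(\mu,\tau^2)$ and $w>0$,
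\begin{equation}\label{eq:conv}
\avg\Big[\sqrt{1+\tau^2/w}\;e^{-(Z-a)^2/(2w)}\Big]=e^{-(\mu-a)^2/(2(w+\tau^2))}.
\end{equation}
For $j\in[L]$, set
\[
w_j=\frac sj-\tau^2,\qquad K_j(y)=L\sqrt{1+\tau^2/w_j}\;e^{-y^2/(2w_j)} .
\]
Our choice of $s$ gives $w_j>\tau^2$, so $0\le K_j\le 2L$. Summing~\eqref{eq:conv} with $w=w_j$ over the $L$ components shows that $p_j(a)=\avg_{Y\sim\calM}K_j(Y-a)$. Given samples $Y_1,\dots,Y_T$, we estimate $p(a)$ by the vector $\hat p(a)$ with entries
\[
\hat p_j(a)=\frac1T\sum_{t=1}^TK_j(Y_t-a).
\]

\noindent\textbf{The test.}
Both $p(a)$ and $\hat p(a)$ lie in the cube $[0,2L]^L$. Let $\Lambda\ge1$ be a Lipschitz constant of $F$ on this cube for the norm $\|\cdot\|_\infty$; it depends only on $L$. Take
\[
\Delta=\frac{\gamma}{12L\Lambda},\qquad T=\Big\lceil\frac{\ln(2/\delta)}{2\Delta^2}\Big\rceil=O\big((1+\tau)^{4L}\log(2/\delta)\big).
\]
By Fact~\ref{fact:dkw}, with probability at least $1-\delta$ the empirical and true probabilities of every interval differ by at most $2\Delta$. Assume that this event occurs. We have
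\[
K_j(y-a)=\int_0^{2L}\mathbf{1}\{K_j(y-a)>z\}\,dz ,
\]
and each set $\{y:K_j(y-a)>z\}$ is an interval, possibly empty. Therefore $|\hat p_j(a)-p_j(a)|\le 4L\Delta$ for all $j$ and $a$ simultaneously, and
\[
|F(\hat p(a))-F(p(a))|\le4L\Lambda\Delta=\gamma/3 .
\]
By~\eqref{eq:gap}, an integer $a$ is a mean if and only if $F(\hat p(a))<\gamma/2$.

Finally, each interval $[\mu_\ell-\tau,\mu_\ell+\tau]$ has probability at least $1/(2L)>2\Delta$ under $\calM$, so it contains a sample. It thus suffices to test the at most $(2\tau+1)T$ integers within distance $\tau$ of a sample, and to output those that pass. \qed

\section{Analysis of Algorithm~\ref{alg:main} and Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Consider three events.
\begin{enumerate}
\item \emph{The matrix $A$ has the property in Fact~\ref{fact:cs}.} This fails with probability at most $1/n$.

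\item \emph{All $N$ sets $S_{i,h,q}$ are correct.} Condition on the queries, which are integer vectors. By Lemma~\ref{lem:gmm} and a union bound, this fails with probability at most $N\delta=1/(2n)$.

\item \emph{Some $h$ has $|S(\rv_h)|=L$.} Two distinct vectors $\beta,\beta'$ differ in some coordinate. Once the other coordinates of $\rv_h$ are fixed, at most one value of that coordinate gives $\langle\rv_h,\beta-\beta'\rangle=0$. Hence $\Pr(|S(\rv_h)|<L)\le\binom L2/(2L^2+1)\le1/4$. The event fails with probability at most $4^{-H}\le n^{-2}\le1/(2n)$.
\end{enumerate}
All three hold with probability at least $1-2/n$, and we assume that they do. Since $S_{1,h,0}=S(\rv_h)$, the algorithm finds an $h$ for which the $L$ numbers $\langle\rv_h,\beta^\ell\rangle$ are distinct. Its last loop runs once for each of them. When $a=\langle\rv_h,\beta^\ell\rangle$, Lemma~\ref{lem:align} shows that $y_i=\langle\vv_i,\beta^\ell\rangle$ is the unique valid choice. So $\yv=A\beta^\ell$, and Fact~\ref{fact:cs} gives~\eqref{eq:guarantee}.

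We have $N=O(k\log^2n)$, and $\log(2/\delta)=O(\log n)$ because $k\le n$. The number of queries is therefore
\[
NT=O\big(k\log^3n\,(1+\sigma/\epsilon)^{4L}\big).
\]
Each query $\xv=\rv_h+q\vv_i$ is chosen before any response is seen. Its entries are independent integers with mean zero and magnitude at most $L^2+L$. Hence $\avg\langle\xv,\beta^\ell\rangle^2\le(L^2+L)^2\|\beta^\ell\|_2^2$ for every $\ell$, and~\eqref{eq:snr} gives $\SNR\le(L^2+L)^2/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $L$, the function $(1+\tau)^{4L}\exp(-\tau^{2/3})$ is bounded on $[0,\infty)$. Take $\tau=\sigma/\epsilon$ and apply Theorem~\ref{thm:poly}.
\end{proof}

\end{document}
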